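\documentclass[a4paper]{article}

\usepackage[top=3cm, bottom=3cm, left=3cm, right=3cm]{geometry}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\overline{\mathbb{D}}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\rhs}{\rho_{\mathrm{HS}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\I}{I}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\setlist[enumerate]{label={(\alph*)}}

\begin{document}

\title{The number of delays needed to destabilize\\ a linear delay-difference equation}
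\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with linear delay-difference equations in $\R^n$ defined by a matrix-valued measure. Gon\c{c}alves Netto, Chitour, and Mazanti extended Melvin Criterion to such equations for $n=1$. Their proof shows that a scalar equation which is not strongly stable can be destabilized by a perturbation of the delays of size $\epsilon$ that uses $O(1/\epsilon)$ distinct delays. We determine how far this extends to higher dimensions. For $n\geq 2$ and $\epsilon,\delta\in(0,1]$, among equations whose Hale--Silkowski radius exceeds $1+\delta$, the number of delays needed in the worst case is
\[
\frac{1}{\epsilon\sqrt{\delta}}+\min\Bigl\{n,\sqrt{\frac{n}{\epsilon\delta}}\Bigr\},
\]
up to absolute multiplicative constants. The lower bound is attained by exponentially stable equations. For perturbations of unrestricted size, we also find an exact threshold. If $n<K(K+1)/2$, then $K$ delays suffice once the radius exceeds an absolute constant. If $n\geq K(K+1)/2$, they may fail to suffice however large the radius is.
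\end{abstract}

\section{Introduction}
\label{sec:introduction}

Delay-difference equations express the present value of a state as a function of its past values. They govern the high-frequency behavior of neutral time-delay systems, and they arise when one-dimensional hyperbolic equations are integrated along characteristics \cite{Hale1977, Hale1993, Henry1974}. In both settings the delays are known only approximately. This matters, because an arbitrarily small error on the delays can destroy exponential stability.

An equation that remains exponentially stable under all changes of its delays is called \emph{strongly stable}. For finitely many pointwise delays, this property was characterized by Melvin \cite{Melvin1974} in the scalar case, and by Hale and Silkowski in general \cite{Avellar1980, Hale1993, Silkowski1976}. Gon\c{c}alves Netto, Chitour, and Mazanti \cite{NCM} extended the notion to equations
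\begin{equation}\label{sys}
x(t)=\int_{-1}^0 \diff\mu(\theta)\,x(t+\theta),
\end{equation}
where $x(t)\in\R^n$ and $\mu$ is a matrix-valued Borel measure of bounded variation. They model a change of the delays by a Borel map $\varphi\colon[-1,0]\to[-1,0]$, which turns \eqref{sys} into
\begin{equation}\label{sys-pert}
x(t)=\int_{-1}^0 \diff\mu(\theta)\,x(t+\varphi(\theta)).
\end{equation}
They prove that, for $n=1$, strong stability holds if and only if the total variation of $\mu$ is less than $1$. In higher dimension, the same authors \cite{CNM} replace the total variation by the \emph{Hale--Silkowski radius}
\begin{equation}\label{eq:radius}
\rhs(\mu)=\sup_{\xi}\rho\left(\int_{-1}^0 e^{i\xi(\theta)}\,\diff\mu(\theta)\right),
\end{equation}
where $\rho$ is the spectral radius and $\xi$ ranges over real Borel functions. They conjecture that strong stability is equivalent to $\rhs(\mu)<1$. They prove this for strong stability with a uniform decay rate, among equations whose growth is determined by the spectrum. Our results do not depend on the conjecture.

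The proof in \cite{NCM} gives more than its statement. It cuts $[-1,0]$ into short intervals and splits each of them in two by the Hahn decomposition of $\mu$. A scalar equation with total variation at least $1$ is thus destabilized by a map $\varphi$ that is $\epsilon$-close to the identity and takes $O(1/\epsilon)$ values. If $\varphi$ need not be close to the identity, two values are enough. In other words, the strong stability of any scalar equation is decided by equations with two delays.

In this paper, we ask what replaces the number two in dimension $n$. The answer depends on the margin $\delta$ by which $\rhs(\mu)$ exceeds $1$. Theorem~\ref{thm:main} gives the worst-case number of delays for all $n\geq2$ and $\epsilon,\delta\in(0,1]$, up to absolute constants. For fixed $\epsilon$ and $\delta$, it grows like $\sqrt n$, whereas counting constraints would only give a bound linear in $n$. Theorem~\ref{thm:threshold} shows that stability under all perturbations with $K$ delays implies a bound on $\rhs(\mu)$ exactly when $n<K(K+1)/2$, and that this bound can then be taken independent of $n$ and $K$.

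To our knowledge, this question has not been studied for $n\geq2$. Strong stability under a prescribed dependence between the delays is treated in \cite{Michiels2009}, and the computation of the Hale--Silkowski radius, whose cost grows quickly with the number of delays, in \cite{Henrion2012}. The closest results concern polynomials. By a theorem of Kleitman and Lov\'asz \cite{Lovasz1994}, the ideal of polynomials vanishing at all points with at most $K$ distinct coordinates is generated by Vandermonde determinants of degree $K(K+1)/2$. This is the algebraic reason for our threshold, but it provides no estimate. Becker, Klein, Slote, Volberg, and Zhang \cite{BKSVZ} bound a polynomial on a polydisc by its values on a product of $K$-point sets, provided that its degree in each variable is less than $K$. The characteristic polynomials we meet may have degree of order $K^2$ in each variable, and we need to locate their zeros. The classical tools we use are credited where they appear.

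Section~\ref{sec:strong} recalls the Hale--Silkowski Criterion and states our main results. The examples giving the lower bounds are built in Section~\ref{sec:lower}. Section~\ref{sec:upper} proves the matching upper bounds, and Section~\ref{sec:concl} contains concluding comments.

\paragraph*{Notation.} We write $\mathcal M_n(\R)$ and $\mathcal M_n(\CC)$ for the spaces of real and complex $n\times n$ matrices, $\I$ for the identity matrix, $\TT$ for the unit circle, and $\DD$ for the closed unit disc. For $A=(A_1,\dotsc,A_N)\in\mathcal M_n(\CC)^N$ and $z\in\CC^N$, we set $A(z)=\sum_{j}z_jA_j$. A \emph{partition} is a finite family $\mathcal E=(E_1,\dotsc,E_N)$ of disjoint nonempty Borel sets with union $[-1,0]$, and $\mu(\mathcal E)$ stands for $(\mu(E_1),\dotsc,\mu(E_N))$. The total variation of a complex measure $\beta$ is denoted by $\lVert\beta\rVert$.

\section{Strong stability}
\label{sec:strong}

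As in \cite{NCM}, let $\mathcal W$ be the set of $\mathcal M_n(\R)$-valued Borel measures $\mu$ of bounded variation on $[-1,0]$ such that $\I-\mu(\{0\})$ is invertible. It is shown there that, for $\mu\in\mathcal W$, each continuous initial condition on $[-1,0]$ satisfying \eqref{sys} at $t=0$ extends to a unique continuous solution. The equation is \emph{exponentially stable} if there are $C,\alpha>0$ such that all solutions satisfy $\lvert x(t)\rvert\leq Ce^{-\alpha t}\max_{[-1,0]}\lvert x\rvert$ for $t\geq0$.

\subsection{Hale--Silkowski Criterion}

For $A\in\mathcal M_n(\CC)^N$, we define
\begin{equation}\label{eq:max}
\rhs(A)=\max_{z\in\TT^N}\rho(A(z))=\max_{z\in\DD^N}\rho(A(z)).
\end{equation}
The two maxima agree because $\rho(A(z))$ is subharmonic in each variable \cite{Vesentini1968}. By homogeneity,
\begin{equation}\label{eq:det}
\rhs(A)<1\iff \det(\I-A(z))\neq0\ \text{ for all } z\in\DD^N.
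\end{equation}

\begin{theorem}[Hale--Silkowski Criterion, \cite{Avellar1980, Hale1993, Silkowski1976}]\label{thm:HS}
Let $A\in\mathcal M_n(\R)^N$ and $\tau\in(0,1]^N$. The equation
\begin{equation}\label{sys-point}
x(t)=\sum_{j=1}^N A_jx(t-\tau_j)
\end{equation}
is exponentially stable if $\rhs(A)<1$. The converse holds when $\tau_1,\dotsc,\tau_N$ are rationally independent.
\end{theorem}

When the $\tau_j$ are distinct, \eqref{sys-point} is the case of \eqref{sys} in which $\mu$ consists of the atoms $A_j$ at the points $-\tau_j$, and then $\rhs(\mu)=\rhs(A)$. To check that our examples are stable before being perturbed, we use the following spectral test.

\begin{theorem}[{\cite[Chapter~12, Theorem~3.4]{Hale1977}; see also \cite[Remark~2.8]{CNM}}]\label{thm:spectral}
Assume that $\mu$ is absolutely continuous, or consists of finitely many atoms in $(-1,0)$. If there is $\alpha>0$ such that $\det\bigl(\I-\int_{-1}^0e^{s\theta}\diff\mu(\theta)\bigr)\neq0$ whenever $\Re s>-\alpha$, then \eqref{sys} is exponentially stable.
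\end{theorem}

\subsection{Destabilizing perturbations}

\begin{definition}
A \emph{perturbation} is a Borel map $\varphi\colon[-1,0]\to[-1,0]$. Its \emph{size} is $\sup_\theta\lvert\varphi(\theta)-\theta\rvert$, and its \emph{number of delays} is the cardinality of its range. It is \emph{destabilizing} for $\mu$ if the pushforward $\varphi_*\mu$ belongs to $\mathcal W$ and \eqref{sys-pert} is not exponentially stable.
\end{definition}

We use the last term whether or not \eqref{sys} is itself exponentially stable. Strong stability in the sense of \cite{NCM} means that there is no destabilizing perturbation, and local strong stability means that there is none of small enough size. Every perturbation has size at most $1$.

\begin{lemma}\label{lem:partition}
Let $\mu\in\mathcal W$, let $\varphi$ be a perturbation with finitely many delays, and let $\mathcal E$ be the partition into level sets of $\varphi$.
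\begin{enumerate}
\item If $\rhs(\mu(\mathcal E))<1$, then $\varphi$ is not destabilizing.
\item If $\rhs(\mu(\mathcal E))\geq1$ and the values of $\varphi$ are rationally independent, then $\varphi$ is destabilizing.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $-\tau_k$ be the value of $\varphi$ on $E_k$ and $B_k=\mu(E_k)$, so that \eqref{sys-pert} reads $x(t)=\sum_kB_kx(t-\tau_k)$. If no $\tau_k$ vanishes, which is the case in (b), we conclude by Theorem~\ref{thm:HS}. Suppose in (a) that $\tau_1=0$. By \eqref{eq:det}, the matrix $\I-B_1-\sum_{k\geq2}w_kB_k$ is invertible for all $w_k\in\DD$. Hence $\I-B_1$ is invertible, and the matrices $B_k'=(\I-B_1)^{-1}B_k$, $k\geq2$, satisfy the condition in \eqref{eq:det}. Theorem~\ref{thm:HS} applies to the equivalent equation $x(t)=\sum_{k\geq2}B_k'x(t-\tau_k)$.
\end{proof}

The spectral radius is continuous, and $e^{i\xi}$ in \eqref{eq:radius} is a uniform limit of $\TT$-valued simple functions. Therefore
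\begin{equation}\label{eq:sup}
\rhs(\mu)=\sup_{\mathcal E}\rhs(\mu(\mathcal E)).
\end{equation}
Moreover, $\rhs(\mu(\mathcal E))$ does not decrease when $\mathcal E$ is refined.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $n\geq2$ and $\epsilon,\delta\in(0,1]$, and set
\[
\kappa=\frac{1}{\epsilon\sqrt\delta}+\min\Bigl\{n,\sqrt{\frac{n}{\epsilon\delta}}\Bigr\}.
\]
\begin{enumerate}
\item There exists $\mu\in\mathcal W$ such that \eqref{sys} is exponentially stable, $\rhs(\mu)>1+\delta$, and every destabilizing perturbation of size at most $\epsilon$ has at least $10^{-7}\kappa$ delays.
\item Every $\mu\in\mathcal W$ with $\rhs(\mu)>1+\delta$ admits a destabilizing perturbation of size at most $\epsilon$ with at most $300\kappa$ delays, all of them nonzero.
\end{enumerate}
\end{theorem}

For $\epsilon=1$, that is, with no restriction on the size, there are three regimes. The number of delays is of order $\sqrt{n/\delta}$ for $\delta\geq1/n$, of order $n$ for $1/n^2\leq\delta\leq1/n$, and of order $1/\sqrt\delta$ for $\delta\leq1/n^2$. For large margins, it can be computed exactly.

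\begin{theorem}\label{thm:threshold}
Let $n$ and $K$ be positive integers.
\begin{enumerate}
\item If $n\geq K(K+1)/2$, then there are measures $\mu\in\mathcal W$ with $\rhs(\mu)$ arbitrarily large that admit no destabilizing perturbation with at most $K$ delays.
\item If $n<K(K+1)/2$, then every $\mu\in\mathcal W$ with $\rhs(\mu)>2^{20}$ admits a destabilizing perturbation with at most $K$ delays.
\end{enumerate}
\end{theorem}

We have not tried to optimize the numerical constants. For pointwise delays, Theorem~\ref{thm:main} has the following consequence, in which the number $N$ of terms is arbitrary.

\begin{corollary}
Let $n\geq2$, $\delta\in(0,1]$, and $A\in\mathcal M_n(\R)^N$. Assume that $x(t)=(1+2\delta)\sum_jA_jx(t-r_j)$ is exponentially stable for every $r\in(0,1]^N$ with at most $600\sqrt{n/\delta}$ distinct components. Then \eqref{sys-point} is exponentially stable for every $\tau\in(0,1]^N$.
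\end{corollary}

\begin{proof}
Otherwise $\rhs(A)\geq1$. Apply Theorem~\ref{thm:main}(b) with $\epsilon=1$ to a measure with atoms $(1+2\delta)A_j$ at distinct points of $(-1,0)$. Since $\kappa\leq2\sqrt{n/\delta}$, this contradicts the assumption.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

Adding components that satisfy $x_k(t)=0$ changes neither the radius nor the stability of any perturbed equation. An example in some dimension is therefore an example in all higher dimensions.

\subsection{A cyclic system}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
We may assume that $n=K(K+1)/2$. Enumerate the pairs $1\leq i<j\leq K+1$ as $(i_l,j_l)$, $l\in\mathbb Z/n\mathbb Z$. Given $g>0$ and distinct $\tau_1,\dotsc,\tau_{K+1}\in(0,1)$, consider
\[
x_{l+1}(t)=g\bigl(x_l(t-\tau_{i_l})-x_l(t-\tau_{j_l})\bigr),\qquad l\in\mathbb Z/n\mathbb Z.
\]
Here $A(z)$ is a weighted cyclic shift, so that
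\[
\rho(A(z))=g\prod_{i<j}\lvert z_i-z_j\rvert^{1/n}.
\]
Thus $\rhs(\mu)\to+\infty$ as $g\to+\infty$. In a partition $\mathcal E$ with at most $K$ sets, two atoms lie in the same set. Every linear combination of the $\mu(E_k)$ is then of the form $A(z)$ with two equal coordinates. Hence $\rhs(\mu(\mathcal E))=0$, and Lemma~\ref{lem:partition}(a) applies.
\end{proof}

\subsection{A planar system with a distributed delay}

The first term of $\kappa$ already appears in dimension two.

\begin{proposition}\label{prop:planar}
Let $n=2$, $\epsilon\in(0,1]$, and $g\in[1,3]$. There is an absolutely continuous $\mu$ such that \eqref{sys} is exponentially stable, $\rhs(\mu)=g$, and every destabilizing perturbation of size at most $\epsilon$ with $K<+\infty$ delays satisfies
\begin{equation}\label{eq:planar}
g\Bigl(1-\frac{1}{24K^2\epsilon^2}\Bigr)\geq1.
\end{equation}
\end{proposition}

\begin{proof}
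Take an integer $L\geq16/\epsilon$ and cut $[-1,0]$ into intervals $I_1,\dotsc,I_L$ of length $1/L$. Set $\psi(\theta)=2\pi lL^2\theta$ on $I_l$, and
\[
\diff\mu(\theta)=g\begin{pmatrix}\cos\psi(\theta)&-\sin\psi(\theta)\\ \sin\psi(\theta)&\cos\psi(\theta)\end{pmatrix}\diff\theta.
\]
In a fixed basis of $\CC^2$, this density is diagonal with entries $ge^{\pm i\psi(\theta)}$. In particular, $\rhs(\mu)=g$.

For $\Re s\geq-1$, we have
\[
\left\lvert\int_{I_l}e^{s\theta\pm i\psi(\theta)}\diff\theta\right\rvert\leq e\min\Bigl\{\frac1L,\frac{2}{\lvert\Im s\pm2\pi lL^2\rvert}\Bigr\}.
\]
For each sign, the last denominator is at least $\pi L^2$ for all $l$ with at most one exception. The eigenvalues of $\int e^{s\theta}\diff\mu(\theta)$ thus have modulus at most $ge(1+2/\pi)/L<1$, and \eqref{sys} is exponentially stable by Theorem~\ref{thm:spectral}.

Let $\mathcal E=(E_1,\dotsc,E_K)$ be the level sets of a perturbation of size at most $\epsilon$. Each $E_k$ lies in an interval of length $2\epsilon$, so $\alpha=1/(2K\epsilon)$ is at most $1$. If $\beta_k$ is an argument of $\int_{E_k}e^{i\psi}\diff\theta$, then
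\[
\rhs(\mu(\mathcal E))=g\sum_{k=1}^K\left\lvert\int_{E_k}e^{i\psi}\diff\theta\right\rvert=g\sum_{k=1}^K\int_{E_k}\cos(\psi-\beta_k)\,\diff\theta.
\]
The intervals $I_l$ meeting $E_k$ have total length at most $2\epsilon+2/L\leq3\epsilon$, and $\psi$ is uniformly distributed modulo $2\pi$ on each of them. Hence the part of $E_k$ where $\cos(\psi-\beta_k)>\cos\alpha$ has Lebesgue measure at most $3\epsilon\alpha/\pi\leq1/(2K)$. On a set of measure at least $1/2$, the integrand is therefore at most $\cos\alpha\leq1-\alpha^2/3$. This gives $\rhs(\mu(\mathcal E))\leq g(1-\alpha^2/6)$, and \eqref{eq:planar} follows from Lemma~\ref{lem:partition}(a).
\end{proof}

\begin{remark}
For $g=\epsilon=1$, this equation has no destabilizing perturbation with finitely many delays. Yet it is not locally strongly stable. Indeed, given an integer $p\geq1$, one can choose a Borel map $\varphi$ with values in $[-1,0)$ and of size at most $1/p$ such that $e^{2\pi ip\varphi(\theta)}=e^{-i\psi(\theta)}$. Then \eqref{sys-pert} has a nonzero periodic solution $\Re(e^{2\pi ipt}v)$. So, unlike in the scalar case, perturbations with finitely many delays do not decide strong stability when $n\geq2$.
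\end{remark}

\subsection{A loop of resonators}

For the second term of $\kappa$, we place many groups of delays in one feedback loop. As in the cyclic system, the loop gain vanishes if two delays of the same group are merged. Two groups may be unable to share a delay because they are far apart. They may also resonate at different phases, in which case sharing delays lowers the gain. There is room for about $1/\epsilon$ locations and $1/\delta$ phases.

\begin{proposition}\label{prop:loop}
Let $\epsilon,\delta\in(0,1]$, $\eta=10^{-10}$, $p=\lceil1/(3\epsilon)\rceil$, and $G=\max\{1,\lfloor\eta/\delta\rfloor\}$. Let $H$, $q$, and $n$ be integers with $1\leq H\leq pG$, $q\geq4$, and $n\geq2Hq^2$. Then there is an exponentially stable equation \eqref{sys-point} in $\R^n$, with distinct delays and radius at least $1+2\delta$, for which every destabilizing perturbation of size at most $\epsilon$ has more than $Hq/2$ delays.
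\end{proposition}

\begin{proof}
\emph{Step 1: Construction.} Let $N=Hq+3$ and split the indices $4,\dotsc,N$ into $H$ groups of $q$ elements. Give each group a label $(k,\omega)$, with $k\in\{0,\dotsc,p-1\}$ and $\omega^G=1$, so that different groups have different labels. For $j$ in the group labeled $(k,\omega)$, set $\omega_j=\omega$ and choose
\[
\tau_j\in\bigl(3k\epsilon,(3k+1)\epsilon\bigr)\cap(0,1).
\]
Choose also $\tau_1,\tau_2,\tau_3\in(0,1)$ with $\tau_1+\tau_3=2\tau_2$. We take all $N$ delays distinct.

Set $a=1/(1+2\delta)\in[1/3,1)$ and $D=Hq(q-1)/2$. Enumerate the pairs $i<j$ of indices lying in a common group as $(i_l,j_l)$, $1\leq l\leq D$. Consider the following equations in the unknown $Y=(y_1,y_1',\dotsc,y_D,y_D',v_1,v_2,v_3)\in\CC^{2D+3}$:
\begin{equation}\label{eq:loop}
\begin{gathered}
y_l=\bar\omega_{i_l}z_{i_l}(ay_l+u_l),\qquad y_l'=\bar\omega_{j_l}z_{j_l}(ay_l'+u_l),\qquad 1\leq l\leq D,\\
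v_1=z_1u_{D+1},\qquad v_2=z_2u_{D+1},\qquad v_3=9(z_3v_1-z_2v_2),
\end{gathered}
\end{equation}
where $u_1$ stands for $v_3$ and $u_{l+1}$ for $8\delta(y_l-y_l')$. The right-hand sides are bilinear in $(z,Y)$, so \eqref{eq:loop} reads $Y=B(z)Y$ for some $B\in\mathcal M_{2D+3}(\CC)^N$.

Assume that $\max_j\lvert z_j\rvert<1/a$ and set $b_j=\bar\omega_jz_j/(1-a\bar\omega_jz_j)$ for $j\geq4$. The first line of \eqref{eq:loop} means that $y_l=b_{i_l}u_l$ and $y_l'=b_{j_l}u_l$. Thus $Y$ is determined by $u_1$, and \eqref{eq:loop} has a nonzero solution if and only if $\Phi(z)=1$, where
\begin{equation}\label{eq:Phi}
\Phi(z)=9(z_1z_3-z_2^2)\prod_{l=1}^D8\delta\,(b_{i_l}-b_{j_l}).
\end{equation}
We now take the real matrices
\[
A_j=\begin{pmatrix}\Re B_j&-\Im B_j\\ \Im B_j&\Re B_j\end{pmatrix},
\]
whose size is $4D+6\leq2Hq^2\leq n$. Since $A(z)$ is similar to $B(z)\oplus\overline{B(\bar z)}$, we have, for $\max_j\lvert z_j\rvert<1/a$,
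\begin{equation}\label{eq:criterion}
\det(\I-A(z))=0\iff\Phi(z)=1\ \text{ or }\ \Phi(\bar z)=1.
\end{equation}

\emph{Step 2: The equation is exponentially stable.} If $\Re s>\log a$ and $z_j=e^{-s\tau_j}$, then $\lvert z_j\rvert<1/a$ and $z_1z_3=z_2^2$. Hence $\Phi(z)=\Phi(\bar z)=0$, and we conclude by \eqref{eq:criterion} and Theorem~\ref{thm:spectral}.

\emph{Step 3: The radius is at least $1+2\delta$.} As $z_j$ ranges over $a\DD$, the number $b_j$ ranges over a closed disc whose center $c$ does not depend on $j$ and whose radius is
\[
\frac{a}{1-a^4}\geq\frac{a}{4(1-a)}=\frac1{8\delta}.
\]
Given $\zeta\in\DD$, we can therefore choose $z\in a\DD^N$ so that $z_1=z_3=1/3$, $z_2=0$, and the $b_j$ of each group are, in order, the numbers $c+\zeta e^{2\pi ik/q}/(8\delta)$, $1\leq k\leq q$. Then $\Phi(z)=\gamma\zeta^D$, where $\gamma$ is independent of $\zeta$ and $\lvert\gamma\rvert=q^{qH/2}\geq1$. For a suitable $\zeta$ we get $\Phi(z)=1$, so $1$ is an eigenvalue of $A(z)$. Thus $\rhs(A)\geq1/a$.

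\emph{Step 4: Few delays cannot destabilize.} Let $E_1,\dotsc,E_K$ be the level sets of a perturbation of size at most $\epsilon$, with $K\leq Hq/2$. For $w\in\DD^K$, we have $\sum_kw_k\mu(E_k)=A(z)$, where $z_j=w_k$ when $-\tau_j\in E_k$. The set of such $z$ is invariant under conjugation. By \eqref{eq:det}, \eqref{eq:criterion}, and Lemma~\ref{lem:partition}(a), it suffices to show that $\lvert\Phi(z)\rvert<1$ on this set. We may assume that $\Phi(z)\neq0$.

Call an index $j\geq4$ \emph{tuned} if $z_j\neq0$ and $\bar\omega_jz_j$ has an argument in $[-\pi/G,\pi/G)$. Suppose that $i\neq j$ are tuned and that $-\tau_i$ and $-\tau_j$ lie in the same level set. Then $z_i=z_j$, which forces $\omega_i=\omega_j$. Also $\lvert\tau_i-\tau_j\rvert\leq2\epsilon$, so the first entries of the two labels agree as well. Hence $i$ and $j$ are in the same group and $b_i=b_j$, contradicting $\Phi(z)\neq0$.

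It follows that at most $K$ indices are tuned, so the groups contain on average at least $q/2$ untuned indices. By convexity, the number of pairs $(i_l,j_l)$ made of two untuned indices is at least
\[
\frac H2\cdot\frac q2\Bigl(\frac q2-1\Bigr)=\frac{q-2}{4(q-1)}D\geq\frac D6.
\]

For every $j\geq4$, we have $\lvert b_j\rvert\leq1/(1-a)\leq3/(2\delta)$. We claim that $\lvert b_j\rvert\leq\eta/(2\delta)$ if $j$ is untuned. For $G=1$, this holds because $z_j=0$. For $G\geq2$, it follows from $\lvert1-a\bar\omega_jz_j\rvert\geq\sin(\pi/G)\geq2/G\geq2\delta/\eta$. So all $D$ factors of the product in \eqref{eq:Phi} have modulus at most $24$, and at least $D/6$ of them have modulus at most $8\eta$. Since $D\geq6$,
\[
\lvert\Phi(z)\rvert\leq18\,(24^5\cdot8\eta)^{D/6}\leq18\cdot100^{-D/6}<1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Write $\kappa=\kappa_1+\kappa_2$, with $\kappa_1=1/(\epsilon\sqrt\delta)$.

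Assume first that $\kappa_2\leq32\kappa_1$. We use Proposition~\ref{prop:planar} with $g=1+2\delta$. Then \eqref{eq:planar} gives $1/(24K^2\epsilon^2)\leq2\delta$, so $K\geq\kappa_1/7\geq\kappa/231$.

Otherwise, $n>32$ and $\kappa\leq2\kappa_2$. We use Proposition~\ref{prop:loop} with $H=\min\{pG,\lfloor n/32\rfloor\}$ and $q=\lfloor\sqrt{n/(2H)}\rfloor\geq4$. Since $pG\geq\eta/(6\epsilon\delta)$ and $\lfloor n/32\rfloor\geq n/64$, we obtain
\[
\frac{Hq}{2}\geq\sqrt{\frac{nH}{32}}\geq\sqrt{\frac{\eta}{192}}\,\kappa_2\geq10^{-7}\kappa.\qedhere
\]
\end{proof}

\section{Upper bounds}
\label{sec:upper}

By \eqref{eq:sup} and Lemma~\ref{lem:partition}(b), our task is to coarsen a partition $\mathcal E$ without losing much of $\rhs(\mu(\mathcal E))$. We rely on the following consequence of \eqref{eq:max}. If $A=\mu(\mathcal E)$, $w\in\DD^N$, and $\mathcal E'$ is obtained from $\mathcal E$ by merging only sets $E_j$ with equal coordinates $w_j$, then
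\begin{equation}\label{eq:merge}
\rhs(\mu(\mathcal E'))\geq\rho(A(w)).
\end{equation}

\subsection{Rounding the phases}

We first remove the dependence on $N$, using the extreme-point argument behind the Shapley--Folkman lemma \cite{Starr1969}.

\begin{lemma}\label{lem:round}
Let $A\in\mathcal M_n(\CC)^N$ and let $L\geq3$ be an integer. There is $w\in\DD^N$ such that $\rho(A(w))\geq\cos(\pi/L)\rhs(A)$ and all but at most $2n$ coordinates of $w$ are $L$-th roots of unity.
\end{lemma}

\begin{proof}
Take $z\in\TT^N$ and $v\neq0$ with $A(z)v=\lambda v$ and $\lvert\lambda\rvert=\rhs(A)$. Let $\Pi$ be the convex hull of the $L$-th roots of unity. The set $\{w\in\Pi^N:A(w)v=\cos(\pi/L)\lambda v\}$ is compact and convex, and contains $\cos(\pi/L)z$. Let $w$ be one of its extreme points. If $w_j$ is not a vertex of $\Pi$, there is $d_j\neq0$ with $w_j\pm d_j\in\Pi$. If this happened for more than $2n$ indices, the vectors $d_jA_jv\in\CC^n$ would satisfy a nontrivial relation $\sum_js_jd_jA_jv=0$ with $s_j\in[-1,1]$. Replacing these $w_j$ by $w_j\pm s_jd_j$ would show that $w$ is not extreme.
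\end{proof}

\subsection{From $n$ to $\sqrt n$ delays}

We next show that the number $J$ of exceptional coordinates can be traded against the number $M$ of grid points, their product being the relevant quantity. For $t>0$, let
\[
\mathcal G=\{e^{-2t}\omega:\omega^M=1\},\qquad X=\{w\in\DD^N:w_j\notin\mathcal G\text{ for at most $J$ indices }j\}.
\]

\begin{proposition}\label{prop:grid}
Let $A\in\mathcal M_n(\CC)^N$, $t\in(0,1/8]$, and $\Lambda=3N+5n+\log(1/t)$. If the positive integers $M$ and $J$ satisfy $tM\geq1$ and $tMJ\geq3\Lambda$, then there is $w\in X$ with $\rho(A(w))\geq e^{-16t}\rhs(A)$.
\end{proposition}

The proof needs two lemmas. The first one applies, in each variable, the exponential convergence of the trapezoidal rule \cite{Trefethen2014}.

\begin{lemma}\label{lem:quadrature}
Assume that $tM\geq1$. If $F$ is holomorphic near $\DD^N$ and $z\in\TT^N$, then
\[
\lvert F(e^{-4t}z)\rvert\leq13^N\Bigl(\sup_X\lvert F\rvert+e^{-tMJ}\sup_{\DD^N}\lvert F\rvert\Bigr).
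\]
\end{lemma}

\begin{proof}
Let $\sigma=e^{-2t}$ and consider the Poisson kernel
\[
P(u)=\frac{1-\sigma^2}{(1-\sigma u)(1-\sigma/u)}.
\]
Fix $j$, and let $f$ be a function of one variable, holomorphic near $\DD$, with $\lvert f\rvert\leq1$ on $\DD$. The function $f(\sigma u)P(\bar z_ju)$ has a Laurent expansion $\sum_kc_ku^k$ in $\sigma<\lvert u\rvert<1/\sigma$, and $c_0=f(\sigma^2z_j)$ by the Poisson formula. By the Cauchy--Schwarz inequality, the mean of $\lvert P\rvert$ on each of the circles $\lvert u\rvert=e^{\pm t}$ is at most
\[
\frac{1-\sigma^2}{\sqrt{(1-\sigma)(1-\sigma^3)}}\leq2.
\]
Hence $\lvert c_k\rvert\leq2e^{-t\lvert k\rvert}$. Let $\alpha_j$ be the positive measure on $\mathcal G$ with mass $P(\bar z_j\omega)/M$ at $\sigma\omega$. Then $\int f\,\diff\alpha_j=\sum_{l\in\mathbb Z}c_{lM}$, so that
\[
\left\lvert f(\sigma^2z_j)-\int f\,\diff\alpha_j\right\rvert\leq\frac{4e^{-tM}}{1-e^{-tM}}\leq8e^{-tM}.
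\]
Taking $f=1$ gives $\lVert\alpha_j\rVert\leq5$. By the Hahn--Banach and Riesz theorems, there is a complex measure $\beta_j$ on $\DD$ such that $\lVert\beta_j\rVert\leq8e^{-tM}$ and $f(\sigma^2z_j)=\int f\,\diff(\alpha_j+\beta_j)$ for all $f$ holomorphic near $\DD$.

Using this identity in each variable, we get
\[
F(\sigma^2z)=\sum_{S\subset\{1,\dotsc,N\}}\int F(w)\prod_{j\in S}\diff\beta_j(w_j)\prod_{j\notin S}\diff\alpha_j(w_j).
\]
The measure indexed by $S$ has total variation at most $5^{N-\lvert S\rvert}8^{\lvert S\rvert}e^{-tM\lvert S\rvert}$, and it is carried by $X$ when $\lvert S\rvert\leq J$. The result follows by summing separately over $\lvert S\rvert\leq J$ and $\lvert S\rvert>J$.
\end{proof}

The spectral radius is not holomorphic, so we will detect it by a trace. The next lemma prevents cancellation between the eigenvalues. It follows the scheme of Tur\'an's second main theorem on power sums \cite{Turan1984}, with a Blaschke product in place of a polynomial. This makes the factor $e^{4n}$ independent of $a$, which avoids a logarithmic loss in Theorem~\ref{thm:main}.

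\begin{lemma}\label{lem:turan}
Let $\lambda_1,\dotsc,\lambda_n\in\CC$ with $a=\max_j\lvert\lambda_j\rvert\in[1/2,1)$, and let $m\geq1$ be an integer. There is a rational function $Q$ with no poles in $\DD$ such that $\sum_jQ(\lambda_j)\geq1$ and
\[
\lvert Q(\lambda)\rvert\leq\frac{e^{4n}}{1-a}\Bigl(\frac{\lvert\lambda\rvert}{a^2}\Bigr)^m,\qquad\lambda\in\DD.
\]
\end{lemma}

\begin{proof}
Let $B(\lambda)=\prod_j(\lambda-\lambda_j)/(1-\bar\lambda_j\lambda)$ and $\ell=a-a^2$. For $\lvert\zeta\rvert=r\in(a^2,a)$, we have $\lvert1-\bar\lambda_j\zeta\rvert\leq1-r^2+\lvert\zeta-\lambda_j\rvert$ and $1-r^2\leq4(1-a)\leq8\ell$. Therefore
\[
\log\frac1{\lvert B(\zeta)\rvert}\leq\sum_{j=1}^n\log\Bigl(1+\frac{8\ell}{\bigl\lvert r-\lvert\lambda_j\rvert\bigr\rvert}\Bigr).
\]
The mean of each term over $r\in(a^2,a)$ is at most $2\int_0^{1/2}\log(1+8/s)\,\diff s\leq1+\log17<4$. We can thus fix $r\in(a^2,a)$ such that $\lvert B\rvert\geq e^{-4n}$ on the circle $\lvert\zeta\rvert=r$.

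Let $T$ be the sum of the principal parts of $1/(\lambda^mB(\lambda))$ at its poles in $\lvert\lambda\rvert<r$, so that
\[
T(\lambda)=\frac1{2\pi i}\int_{\lvert\zeta\rvert=r}\frac{\diff\zeta}{\zeta^mB(\zeta)(\lambda-\zeta)}\qquad\text{for }\lvert\lambda\rvert>r.
\]
Define
\[
Q(\lambda)=1-\lambda^mB(\lambda)T(\lambda)=\lambda^mB(\lambda)\Bigl(\frac1{\lambda^mB(\lambda)}-T(\lambda)\Bigr).
\]
By the first expression, $Q$ has no pole in $r\leq\lvert\lambda\rvert\leq1$, and $Q(\lambda_j)=1$ if $\lvert\lambda_j\rvert>r$. By the second, $Q$ has no pole in $\lvert\lambda\rvert<r$, it vanishes to order at least $m$ at $0$, and $Q(\lambda_j)=0$ if $\lvert\lambda_j\rvert<r$. As $a>r$, the sum $\sum_jQ(\lambda_j)$ is a positive integer. On $\TT$,
\[
\lvert Q\rvert\leq1+\frac{r}{1-r}\,e^{4n}r^{-m}\leq\frac{e^{4n}r^{-m}}{1-r}\leq\frac{e^{4n}a^{-2m}}{1-a},
\]
and we conclude by the maximum principle applied to $Q(\lambda)/\lambda^m$.
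\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
We may assume that $\rhs(A)=1$. Take $z\in\TT^N$ with $\rho(A(z))=1$ and set $a=e^{-4t}$, so that $a\geq1/2$ and $1-a\geq2t$. Let $m=\lceil\Lambda/(8t)\rceil$, which satisfies $\Lambda\leq8tm\leq\Lambda+1$. Apply Lemma~\ref{lem:turan} to the eigenvalues of $A(az)$, and define $F(w)=\tr Q(A(w))$. Since $\rho(A(w))\leq\max_j\lvert w_j\rvert$, the function $F$ is holomorphic near $\DD^N$. Moreover, $F(az)\geq1$ and
\[
\lvert F(w)\rvert\leq\frac{ne^{4n}}{2t}\bigl(e^{8t}\rho(A(w))\bigr)^m,\qquad w\in\DD^N.
\]
Suppose that $\rho(A(w))<e^{-16t}$ for all $w\in X$. As $13^Nne^{4n}/t<e^\Lambda$, Lemma~\ref{lem:quadrature} yields
\[
1\leq F(az)<\frac{e^\Lambda}2\bigl(e^{-8tm}+e^{8tm-tMJ}\bigr)\leq\frac12\bigl(1+e^{1-\Lambda}\bigr)\leq1,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Cut $[-1,0]$ into $p=\lceil1/\epsilon\rceil\leq2/\epsilon$ intervals of equal length, called cells. We say that a partition is \emph{adapted} if each of its sets lies in a cell. It suffices to find an adapted partition $\mathcal E$ with at most $300\kappa$ sets and $\rhs(\mu(\mathcal E))\geq1$. Indeed, we can then send each set to a point of its cell, choosing these points rationally independent, and apply Lemma~\ref{lem:partition}(b).

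By \eqref{eq:sup}, there is an adapted partition $\mathcal E_0$ with $\rhs(\mu(\mathcal E_0))>1+\delta$. Apply Lemma~\ref{lem:round} with $L=\lceil5/\sqrt\delta\rceil\leq6/\sqrt\delta$, for which $\cos(\pi/L)\geq1-\delta/5$. Merge the sets that lie in the same cell and have the same coordinate $w_j$. By \eqref{eq:merge}, we get an adapted partition $\mathcal E_1$ with $N$ sets, where
\[
N\leq pL+2n\leq\frac{12}{\epsilon\sqrt\delta}+2n,\qquad\rhs(\mu(\mathcal E_1))\geq(1+\delta)\Bigl(1-\frac\delta5\Bigr)\geq1+\frac\delta2.
\]
If $n\leq1/(\epsilon\delta)$, the minimum in $\kappa$ equals $n$. Then $N\leq12\kappa$ and we are done.

Assume now that $n>1/(\epsilon\delta)$, so that the minimum equals $u=\sqrt{n/(\epsilon\delta)}$. We have $N\leq14n$, $1/\delta\leq n$, and $\epsilon u\geq1/\delta$. Set
\[
t=\frac\delta{48},\qquad M=\lceil90\epsilon u\rceil\leq91\epsilon u,\qquad J=\lceil90u\rceil\leq91u.
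\]
Then $tM\geq1$, $\Lambda\leq47n+\log(48n)\leq51n$, and $tMJ\geq8100n/48\geq3\Lambda$. Proposition~\ref{prop:grid}, applied to $A=\mu(\mathcal E_1)$, provides $w\in X$ with
\[
\rho(A(w))\geq e^{-\delta/3}\Bigl(1+\frac\delta2\Bigr)\geq1.
\]
Merging as before gives an adapted partition with at most $pM+J\leq273u$ sets and radius at least $1$.
\end{proof}

\begin{remark}\label{rem:atomless}
The dependence on $n$ comes from pointwise delays. Suppose that $\mu$ has no atoms, and write each $w_j$ from Lemma~\ref{lem:round} as a convex combination $\sum_\omega s_{j,\omega}\,\omega$ of $L$-th roots of unity. By Lyapunov's theorem, the range of an atomless finite-dimensional vector measure is convex \cite[Theorem~5.5]{Rudin1991}. Each set $E_j$ of $\mathcal E_0$ can therefore be split into pieces of measure $s_{j,\omega}\mu(E_j)$, and no exceptional coordinate remains. Hence $12/(\epsilon\sqrt\delta)$ delays suffice in every dimension. By Proposition~\ref{prop:planar}, this order is optimal for $n\geq2$.
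\end{remark}

\subsection{The exact threshold}

Let $X_K$ be the set of points of $\DD^N$ with at most $K$ distinct coordinates. The following lemma is a quantitative form of the degree bound contained in the theorem of Kleitman and Lov\'asz.

\begin{lemma}\label{lem:newton}
If $P$ is a polynomial in $N$ variables of degree at most $d<K(K+1)/2$, then
\[
\sup_{\DD^N}\lvert P\rvert\leq2^N8^d\sup_{X_K}\lvert P\rvert.
\]
\end{lemma}

\begin{proof}
Let $\zeta_0,\zeta_1,\dotsc$ be a sequence whose first $2^s$ terms are the $2^s$-th roots of unity, for every $s\geq0$. The divided difference at $\zeta_0,\dotsc,\zeta_k$ is the functional
\[
f\longmapsto\sum_{i=0}^k\frac{f(\zeta_i)}{\prod_{l\leq k,\,l\neq i}(\zeta_i-\zeta_l)}.
\]
We claim that the moduli of its coefficients add up to at most $2^k$. This is clear for $k=0$. For $k\geq1$, choose $s$ with $k+1\leq2^s\leq2k$. We have $\prod_{l<2^s,\,l\neq i}\lvert\zeta_i-\zeta_l\rvert=2^s$. Each denominator above omits fewer than $k$ of these factors, all at most $2$, so its modulus is at least $(k+1)2^{-k}$. The claim follows.

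Newton's interpolation formula in each variable gives
\[
P(z)=\sum_{\lvert\nu\rvert\leq d}c_\nu\prod_{j=1}^N\prod_{0\leq l<\nu_j}(z_j-\zeta_l),
\]
where $\nu$ is a multi-index and $c_\nu$ is obtained from $P$ by taking the divided difference at $\zeta_0,\dotsc,\zeta_{\nu_j}$ in the $j$-th variable, for each $j$. Thus $c_\nu$ involves only points $(\zeta_{i_1},\dotsc,\zeta_{i_N})$ with $i_1+\dotsb+i_N\leq d$. These points belong to $X_K$, since $K+1$ distinct indices would add up to at least $0+1+\dotsb+K>d$. Hence $\lvert c_\nu\rvert\leq2^d\sup_{X_K}\lvert P\rvert$. The sum has $\binom{N+d}{d}\leq2^{N+d}$ terms, and each product is bounded by $2^d$ on $\DD^N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
By \eqref{eq:sup}, Lemma~\ref{lem:round} with $L=3$, and \eqref{eq:merge}, there is a partition $\mathcal E$ with $N\leq2n+3\leq5n$ sets such that $A=\mu(\mathcal E)$ satisfies $\rhs(A)>2^{19}$. By \eqref{eq:merge} and Lemma~\ref{lem:partition}(b), it suffices to find $w\in X_K$ with $\rho(A(w))\geq1$. Suppose that there is none.

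Write, for $\zeta$ near $0$,
\[
\det(\I-\zeta A(z))=\sum_{k=0}^nS_k(z)\zeta^k,\qquad\frac1{\det(\I-\zeta A(z))}=\sum_{k=0}^{\infty}H_k(z)\zeta^k.
\]
The polynomials $S_k$ and $H_k$ are homogeneous of degree $k$. Up to sign, they are the elementary and the complete symmetric functions of the eigenvalues of $A(z)$. On $X_K$, we thus have $\lvert S_k\rvert\leq\binom nk$ and $\lvert H_k\rvert\leq\binom{n+k-1}{k}$. Summed over $0\leq k\leq n$, these bounds give $2^n$ and $\binom{2n}{n}\leq4^n$, respectively. Lemma~\ref{lem:newton} with $d=n$ then shows that
\[
\sum_{k=0}^n\lvert S_k(z)\rvert\leq2^{9n},\qquad\sum_{k=0}^n\lvert H_k(z)\rvert\leq2^{10n},\qquad z\in\DD^N.
\]
For such $z$, it follows that
\[
\det(\I-\zeta A(z))\sum_{k=0}^nH_k(z)\zeta^k=1+\sum_{k=n+1}^{2n}R_k(z)\zeta^k,\qquad\text{with }\sum_k\lvert R_k(z)\rvert\leq2^{19n}.
\]
The right-hand side of this polynomial identity does not vanish for $\lvert\zeta\rvert\leq2^{-19}$. Hence $\rho(A(z))<2^{19}$ on $\DD^N$, a contradiction.
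\end{proof}

\section{Conclusions}
\label{sec:concl}

The scalar criterion of \cite{NCM} rests on a perturbation with two delays per interval. We have shown that no fixed number of delays can play this role in dimension $n\geq2$. For sizes and margins in $(0,1]$, we have found the worst-case number up to absolute constants. It has one term that is independent of the dimension and is the only one present for measures without atoms, and a second term due to pointwise delays. For unrestricted perturbations and radii above $2^{20}$, the worst-case number is exactly the least $K$ with $K(K+1)/2>n$.

Our numerical constants are far apart, and it remains open to find the best constant in Theorem~\ref{thm:threshold}(b). The proofs of the upper bounds also start from a maximizer of the spectral radius, so they do not provide an efficient way of computing a destabilizing perturbation.

\begin{thebibliography}{99}

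\bibitem{Avellar1980}
C.~E. Avellar and J.~K. Hale.
On the zeros of exponential polynomials.
\emph{J. Math. Anal. Appl.}, 73(2):434--452, 1980.

\bibitem{BKSVZ}
L.~Becker, O.~Klein, J.~Slote, A.~Volberg, and H.~Zhang.
Dimension-free discretizations of the uniform norm by small product sets.
arXiv:2310.07926.

\bibitem{CNM}
Y.~Chitour, F.~Gon\c{c}alves Netto, and G.~Mazanti.
Strong stability of linear functional equations with distributed delays.
arXiv:2510.25581, 2025.

\bibitem{NCM}
F.~Gon\c{c}alves Netto, Y.~Chitour, and G.~Mazanti.
Strong stability of linear delay-difference equations.
arXiv:2506.05002, 2025.

\bibitem{Hale1977}
J.~K. Hale.
\emph{Theory of Functional Differential Equations}.
Springer, New York, 1977.

\bibitem{Hale1993}
J.~K. Hale and S.~M. Verduyn Lunel.
\emph{Introduction to Functional Differential Equations}.
Springer, New York, 1993.

\bibitem{Henrion2012}
D.~Henrion and T.~Vyhl\'{\i}dal.
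Positive trigonometric polynomials for strong stability of difference equations.
\emph{Automatica}, 48(9):2207--2212, 2012.

\bibitem{Henry1974}
D.~Henry.
Linear autonomous neutral functional differential equations.
\emph{J. Differential Equations}, 15:106--128, 1974.

\bibitem{Lovasz1994}
L.~Lov\'asz.
Stable sets and polynomials.
\emph{Discrete Math.}, 124:137--153, 1994.

\bibitem{Melvin1974}
W.~R. Melvin.
Stability properties of functional difference equations.
\emph{J. Math. Anal. Appl.}, 48:749--763, 1974.

\bibitem{Michiels2009}
W.~Michiels, T.~Vyhl\'{\i}dal, P.~Z\'{\i}tek, H.~Nijmeijer, and D.~Henrion.
Strong stability of neutral equations with an arbitrary delay dependency structure.
\emph{SIAM J. Control Optim.}, 48(2):763--786, 2009.

\bibitem{Rudin1991}
W.~Rudin.
\emph{Functional Analysis}.
McGraw-Hill, New York, second edition, 1991.

\bibitem{Silkowski1976}
R.~A. Silkowski.
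\emph{Star-shaped regions of stability in hereditary systems}.
PhD thesis, Brown University, 1976.

\bibitem{Starr1969}
R.~M. Starr.
Quasi-equilibria in markets with non-convex preferences.
\emph{Econometrica}, 37(1):25--38, 1969.

\bibitem{Trefethen2014}
L.~N. Trefethen and J.~A.~C. Weideman.
The exponentially convergent trapezoidal rule.
\emph{SIAM Rev.}, 56(3):385--458, 2014.

\bibitem{Turan1984}
P.~Tur\'an.
\emph{On a New Method of Analysis and Its Applications}.
Wiley, New York, 1984.

\bibitem{Vesentini1968}
E.~Vesentini.
On the subharmonicity of the spectral radius.
\emph{Boll. Un. Mat. Ital. (4)}, 1:427--429, 1968.

\end{thebibliography}

\end{document}
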